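# Design-Based Validity at the Model-Based Price: The Exact Cost of Anytime Inference in Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive experiment can estimate a contrast cheaply by trusting a reward model, or it can rely on randomization alone and pay inverse-propensity variance. We show that under continuous monitoring this choice disappears to first order. For a required half-width $w_t=t^{-\beta}$, $0<\beta<1/2$, we construct a design and a confidence sequence that is valid for every bounded potential-outcome array. At every i.i.d. instance its half-width is $(1+o(1))w_t$, and its expected regret is at most $(\mathsf P+o(1))\,2\log\log T/w_T^2$. Here $\mathsf P$ is the gap-weighted optimal-design value in the best correct model from a given list of linear models. A matching lower bound shows that, outside a null set of parameters, no estimator reaches this accuracy for less, even if it is told the correct model and need not report intervals. The construction audits a model-based forecast on a separate clock and raises the audit rate when the two disagree. Two converses mark the limits of the result. Validity stops being free near $w_t=t^{-1/\log\log t}$, and designs whose regret obeys a strong law can cost an arbitrarily large multiple of the optimum.

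## 1 Introduction

Consider a platform with current advertising load A, a planned small increase B, and a heavy load C. It must keep reporting what B would have done, relative to A, for the users who have arrived so far. If engagement is linear in load, a few assignments to C reveal the slope, and this is by far the cheapest way to learn about B. If engagement is nonlinear, or the users change, the resulting interval can be wrong. A design-based interval is immune to both failures, but its precision ordinarily comes from randomizing users to B itself.

Anonymous (2026) formalizes these options as two information ledgers: a model-based acquisition matrix and a design-based inverse-propensity variance. That paper keeps the ledgers separate. It identifies the welfare price of the first within a factor of 16 at a known Gaussian instance, and it analyzes the second for augmented inverse-propensity weighting (AIPW). Other regret–inference frontiers hold up to constants within a stationary model (Simchi-Levi & Wang, 2023; Ma et al., 2026). Design-based confidence sequences drop the model, and their widths depend on reciprocal propensities (Howard et al., 2021; Liang & Bojinov, 2023). Which ledger sets the true price of an interval that must be valid without the model?

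Fixed-sample theory points to the second ledger, because a confidence interval generally cannot adapt to an untrusted submodel (Low, 1997; Armstrong & Kolesár, 2021). For confidence sequences we prove that the first ledger sets the price, with its exact constant.

The reason is that estimating at all times is harder than checking at all times. An estimator must survive every time scale, which costs a factor $\log\log t$. A checker only has to catch the *first* false forecast. If the forecaster never sees the checker's data, the time of that forecast does not depend on the checker's randomization, so no union bound over time is needed. The remaining difficulty is to keep a sparse, noisy check from rejecting correct forecasts. We do this by making the sampling rate a feedback function of the current disagreement.

Our contributions are:

1. **A model-free audit.** Theorem 3.1 turns any forecaster into a design-valid confidence sequence. When the forecasts are accurate, its cost has no iterated-logarithm factor.
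2. **The exact frontier.** Theorems 4.1 and 4.2 give matching upper and lower bounds, including the constant. Gaps, variances, the correct model, and the horizon are all unknown to the procedure.
3. **The limits of free validity.** Theorem 4.3 locates the precision schedules for which validity is costly. Theorem 4.4 shows that scheduled exploration pays the inverse-propensity price up to a factor of four, whatever estimator is used.

Section 2 defines the prices, Section 3 builds the procedure, and Section 4 states the frontier and its limits. Appendix B compares the closest work, and Appendices C–F contain the proofs.

## 2 Problem: Welfare under an anytime precision requirement

**Validity for every array.** There are $K$ arms and prespecified contrasts $c_1,\dots,c_q\in\mathbb R^K$. Unit $t$ has potential outcomes $y_t\in[0,1]^K$. A *procedure* chooses $I_t$ from past observations and its own randomness, observes $y_t(I_t)$, and reports bounded intervals $C_{j,t}$ for
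$$\tau_{j,t}=\frac1t\sum_{s\le t}c_j^\top y_s .$$
It is *design-valid* at level $\delta\in(0,1)$ if, for every fixed array $y$,
$$\mathbb P_y\{\tau_{j,t}\in C_{j,t}\text{ for all }j,t\}\ge1-\delta. \tag{2.1}$$

**Cost at stationary instances.** An *instance* $\nu=(\nu_a)_{a\le K}$ consists of laws on $[0,1]$ with means $\mu_a$ and variances $\sigma_a^2>0$. Under $\mathbb P_\nu$, the entries $y_t(a)\sim\nu_a$ are independent. Put $\bar\tau_j=c_j^\top\mu$, $\Delta_a=\max_b\mu_b-\mu_a$, and $R_T=\sum_{t\le T}\Delta_{I_t}$. Write $\ell_t=\log\log(t\vee16)$.

**Condition 2.1 (Precision schedule).** *The sequence $w_t>0$ is nonincreasing, $w_t\ell_t\to0$, and $t^{\beta_0}w_t$ is eventually nondecreasing for some $\beta_0<1/2$.*

This condition is assumed throughout. A procedure *attains $w$ at $\nu$* if, $\mathbb P_\nu$-almost surely,
$$\tau_{j,t}\in C_{j,t}\text{ for all $j$ and all large }t,\qquad \limsup_t\max_j\frac{\operatorname{length}(C_{j,t})}{2w_t}\le1. \tag{2.2}$$
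Two scales will govern the cost, one for estimating and one for checking:
$$L_T=\frac{2\ell_T}{w_T^2},\qquad H_T=\sum_{t\le T}\frac1{t\,w_t^2}. \tag{2.3}$$
For $w_t=t^{-\beta}$ we have $H_T\sim T^{2\beta}/(2\beta)=o(L_T)$.

**Two prices.** Fix a finite list $\mathcal X$ of *working models*. Each is a matrix $X$ of full column rank with rows $x_1^\top,\dots,x_K^\top$, and the list contains the identity. Call $X$ *correct* at $\nu$ if $\mu=X\theta$ for some $\theta$. With $\psi_j=X^\top c_j$ and $M_X(n)=\sum_an_ax_ax_a^\top/\sigma_a^2$, define
$$\mathsf P_X(\nu)=\inf\Big\{\sum_a\Delta_an_a:\ n\in(0,\infty)^K,\ \max_j\psi_j^\top M_X(n)^{-1}\psi_j\le1\Big\}, \tag{2.4}$$
$$\mathsf P(\nu)=\min_{X\in\mathcal X\text{ correct}}\mathsf P_X(\nu),\qquad \mathsf Q(\nu)=\max_j\Big(\sum_a|c_{ja}|\,\sigma_a\sqrt{\Delta_a}\Big)^2. \tag{2.5}$$
The *acquisition price* $\mathsf P$ is the regret per unit of target precision for an oracle that knows the model and the gaps. By homogeneity, $\mathsf P_X$ is the limit of $\mathfrak B\,\Phi_{\mathfrak B}$ as $\mathfrak B/T\to0$, where $\Phi_{\mathfrak B}$ is the oracle variance at welfare budget $\mathfrak B$ in Anonymous (2026). The *propensity price* $\mathsf Q$ is the corresponding cost of the hardest contrast when no arm is informative about another.

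**Example 2.1 (Advertising load).** *Arms A, B, C add loads $0,\ 0.01,\ 1$. Their means are $0.500,\ 0.499,\ 0.400$, with common variance $\sigma^2$. The target is $B-A$, and $\mathcal X$ consists of the identity and the model affine in load. Assignments to A are free. In the affine model, unit precision requires $10^{-4}n_B+n_C\ge10^{-4}\sigma^2$ and costs $10^{-3}n_B+10^{-1}n_C$. The optimal design explores only C, and*
$$\boxed{\mathsf P=10^{-5}\sigma^2,\qquad \mathsf Q=10^{-3}\sigma^2=100\,\mathsf P.}$$

## 3 Audited forecasts

A fair coin gives each unit to a forecaster or to an auditor. The forecaster supplies precision and may trust a model. The auditor supplies validity and uses only randomization.

Rescale the contrasts and $w$ by a common factor so that $\|c_j\|_1\le1$, and write $\|\cdot\|$ for the maximum norm. Fix any positive sequence $\omega_t\to\infty$. Choose $\epsilon_t\downarrow0$ so slowly that $\epsilon_t^{-4}\le\omega_t$ and that $\epsilon_t\ell_t^{1/10}$ is nondecreasing and at least one. Define a tolerance, a baseline audit rate, and an exploration floor:
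$$g_t=\epsilon_t\,t\,w_t,\qquad \rho_t=\frac1{\epsilon_t^3\,t\,w_t^2},\qquad f_t=\frac{\ell_t^2}{t}. \tag{3.1}$$
Appendix A constructs $\epsilon_t$ and a deterministic starting time $t_0$. For $t<t_0$, the procedure uses the values of $\epsilon_t,\ell_t,g_t,\rho_t,f_t$ at $t_0$, and it uses $L_t=tL_{t_0}/t_0$. An *era* is a maximal interval of times $t\ge t_0$ on which $\lfloor1/\epsilon_t\rfloor$ is constant. Every era is finite.

### 3.1 From a forecast to a certified interval

How can a sparse audit agree with a correct forecast at all large times? At the fixed rate $\rho_t$, its own iterated-logarithm fluctuations would cause repeated false alarms. Algorithm 1 samples faster as the disagreement approaches the tolerance, which damps the noise before it triggers an alarm.

**Algorithm 1 (Audited forecast).** Start with $\widehat S_0=0\in\mathbb R^q$ and $z_0=0$. In round $t$:

1. The forecaster recommends an arm $\widehat a_t$. With $0^{-4}=\infty$, set
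$$\pi_t=\rho_t\min\{(1-z_{t-1})_+^{-4},\ \ell_t\}. \tag{3.2}$$
2. Toss a fair coin $E_t$. If $E_t=0$, the forecaster assigns the unit and sees its outcome.
3. If $E_t=1$, *audit* arm $a$ by playing it with probability $\pi_t$, for each $a$. With the remaining probability $1-K\pi_t$, play $\widehat a_t$. The forecaster learns only that $E_t=1$.
4. If arm $a$ was audited, set $\widehat S_{j,t}=\widehat S_{j,t-1}+2c_{ja}y_t(a)/\pi_t$ for all $j$. Otherwise set $\widehat S_t=\widehat S_{t-1}$.
5. The forecaster outputs $m_t\in\mathbb R^q$. Put $D_t=\widehat S_t-tm_t$ and $z_t=\|D_t\|/g_t$. Raise an *alarm* if $\|D_t\|>tw_t+4g_t$.
6. If $t<t_0$, report $[-1,1]$. Otherwise report
$$C_{j,t}=\begin{cases}m_{j,t}\pm(1+6\epsilon_t)w_t&\text{if the current era has had no alarm through time }t,\\ \widehat S_{j,t}/t\pm w_t\sqrt{\ell_t}&\text{otherwise.}\end{cases}$$

Forecast quality is measured by the largest cumulative error over a window ending at $t$:
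$$\Gamma_t=\max_{0\le s\le t}\|t(m_t-\tau_t)-s(m_s-\tau_s)\|,$$
where the second term is zero at $s=0$.

**Theorem 3.1 (Model-free audit).** *(a) For every forecaster, Algorithm 1 is design-valid at level $\delta$. On every array, its half-width is at most $w_t\sqrt{\ell_t}$ for $t\ge t_0$.*

*(b) Let the array be fixed, or random and independent of the procedure's randomness. Suppose that*
$$\Gamma_t\le tw_t+g_t\ \text{ for all large $t$, a.s.},\qquad \mathbb P\{\Gamma_t>g_t\ell_t^{-1/3}\}=O(1/\ell_t). \tag{3.3}$$
*Then (2.2) holds almost surely, and the expected number of audits through time $T$ is $O(\epsilon_T^{-3}H_T)$.*

In Example 2.1, part (a) protects the report even if B acts in a way unrelated to A and C, or begins to do so at an arbitrary time.

### 3.2 From a working model to an efficient forecast

Can (3.3) be met at the oracle price without knowing the instance? The following forecaster does so. It records only the outcomes of designated assignments, called *probes*.

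Before round $t$, let $\widehat\mu_{t,a}$ and $\widehat s_{t,a}^2$ be the empirical mean and variance of the probes of arm $a$, both zero if there are none. Let $\widehat a_t$ maximize $\widehat\mu_{t,a}$, let $\widehat\Delta_t$ be the empirical gaps, and put $\widehat\sigma_{t,a}^2=\widehat s_{t,a}^2+\epsilon_t$. Call $X\in\mathcal X$ *plausible* if $\min_\theta\|\widehat\mu_t-X\theta\|\le\epsilon_t/2$. Define $\widehat M_X$ as $M_X$ with variances $\widehat\sigma^2_{t,a}$. Breaking ties lexicographically, let $(X_t,n_t)$ solve
$$\min_{X\text{ plausible},\ n\in[\epsilon_t,\infty)^K}\ \sum_a(\widehat\Delta_{t,a}+\epsilon_t)n_a\quad\text{subject to}\quad\max_j\psi_j^\top\widehat M_X(n)^{-1}\psi_j\le1. \tag{3.4}$$
In the selected model, form the least-squares weights
$$u_{j,t}(a)=n_{t,a}\,\widehat\sigma_{t,a}^{-2}\,x_a^\top\widehat M_{X_t}(n_t)^{-1}\psi_j .$$

Put $\lambda_t=L_t-L_{t-1}$ and $p_t(a)=\lambda_tn_{t,a}+f_t$. When $E_t=0$, probe arm $a$ with probability $2p_t(a)$, and otherwise play $\widehat a_t$. Let $J_t(a)$ indicate a probe of $a$. The forecast is
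$$m_{j,t}=\frac1{L_t}\sum_{s\le t}\lambda_s\sum_au_{j,s}(a)\Big\{\widehat\mu_{s,a}+\frac{J_s(a)}{p_s(a)}\big(y_s(a)-\widehat\mu_{s,a}\big)\Big\}. \tag{3.5}$$

**Theorem 3.2 (Efficient forecast).** *At every instance $\nu$, this forecaster satisfies (3.3). The expected regret from all non-audit rounds through time $T$ is at most*
$$\{\mathsf P(\nu)+o(1)\}L_T+O(\ell_T^2\log T).$$

Neither the best arm nor the optimal design has to be unique.

## 4 Theory: Pricing validity

We first combine the two components and show that their cost is optimal. We then show that the result needs both a fast enough precision schedule and exploration that reacts to outcomes.

### 4.1 Attainability

**Theorem 4.1 (Validity at the acquisition price).** *For every $\delta\in(0,1)$ and every positive sequence $\omega_T\to\infty$, there is one procedure that is design-valid at level $\delta$, attains $w$ at every instance $\nu$, and satisfies*
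$$\mathbb E_\nu R_T\le\{\mathsf P(\nu)+o(1)\}L_T+o(\omega_TH_T). \tag{4.1}$$

If a working model is wrong, the procedure pays the price of the best remaining correct model. Listing a wrong model therefore has no first-order cost.

### 4.2 Necessity inside the model

Could an experimenter who trusts the model spend less? A procedure that guesses one parameter can be unusually cheap at that parameter. As in classical efficiency theory, the lower bound must therefore allow a null set.

Let $X$ be correct at $\nu$. Let $\nu^\theta$ be obtained by exponentially tilting each $\nu_a$ to have mean $x_a^\top\theta$, and let $\Theta$ be the bounded open set of $\theta$ for which this is possible. For binary outcomes this *tilted family* is the entire Bernoulli linear model.

**Theorem 4.2 (Sharp lower bound for adaptive designs).** *Assume $\log\log(1/w_t)\sim\ell_t$. Take any adaptive design and any estimators $\widehat\tau_{j,t}$, which may depend on knowledge of the tilted family. Put*
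$$p(\theta)=\mathbb P_{\nu^\theta}\Big\{\limsup_t\max_j|\widehat\tau_{j,t}-\psi_j^\top\theta|/w_t\le1\Big\}.$$
*Then, for Lebesgue-almost every $\theta\in\Theta$,*
$$\limsup_T\frac{\mathbb E_{\nu^\theta}R_T}{L_T}\ge p(\theta)\,\mathsf P_X(\nu^\theta). \tag{4.2}$$

The midpoints of a procedure attaining $w$ have $p(\theta)=1$. The midpoints of any model-based confidence sequence with half-width $(1+o(1))w_t$ have $p(\theta)\ge1-\delta$.

**Corollary 4.1 (Exact frontier).** *Suppose $H_T=o(L_T)$, as holds for $w_t=t^{-\beta}$ with $0<\beta<1/2$. One design-valid procedure attains $w$ at every instance, with*
$$\boxed{\ \limsup_{T\to\infty}\ \frac{w_T^2\ \mathbb E_\nu R_T}{2\log\log T}\le\mathsf P(\nu).\ }$$
*Conversely, consider any procedure, design-valid or not. In each tilted family, the set of instances where it attains $w$ with this limit superior below $\mathsf P(\nu)$ is null.*

In Example 2.1, the platform pays $10^{-5}\sigma^2L_T$ to first order. This is the price of a design that explores only C. The audits that certify the effect of B number $o(L_T)$ in expectation.

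### 4.3 Where validity stops being free

A model lets old observations speak for new units. Without a model, each new block of units must be checked again. When precision improves slowly, these repeated checks dominate the cost.

**Theorem 4.3 (Cost of checking).** *Every procedure that is design-valid at level $\delta$ and attains $w$ at $\nu$ satisfies*
$$\liminf_T\frac{\mathbb E_\nu R_T}{H_T}\ge\frac{\mathsf Q(\nu)\log(1/\delta)}{25}.$$

Thus, when $\mathsf Q(\nu)>0$, the second term of (4.1) is necessary up to the arbitrarily slow factor $\omega_T$.

**Corollary 4.2 (Threshold).** *Let $w_t=t^{-1/\ell_t^{\,b}}$ for large $t$, where $b>0$. For every $b$, a procedure without a validity requirement can attain $w$ with expected regret at most $\{\mathsf P(\nu)+o(1)\}L_T$. If $b<1$, a design-valid procedure can do the same. If $b>1$ and $\mathsf Q(\nu)>0$, every design-valid procedure attaining $w$ at $\nu$ has $\mathbb E_\nu R_T/L_T\to\infty$.*

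### 4.4 Why exploration must react

Could a better estimator reach the frontier under an ordinary exploration schedule? The next theorem rules this out whenever the two prices are far apart.

**Theorem 4.4 (Pathwise budgets pay the propensity price).** *Let a design-valid procedure attain $w$ at $\nu$, and let $\kappa\ge0$ be a constant.*

*(i) If $\limsup_tR_t/L_t\le\kappa$ almost surely, then $\kappa\ge\mathsf Q(\nu)/4$.*

*(ii) If $w_t=t^{-\beta}$ and $R_t/L_t\to\kappa$ almost surely, then*
$$\kappa\ge\frac{\mathsf Q(\nu)}{16\beta(1-\beta)}.$$

Part (ii) covers a deterministic evaluation schedule of total mass proportional to $L_t$, used with a fixed evaluation distribution and a base policy whose regret is almost surely $o(L_t)$.

For comparison, take one contrast and optimally allocated propensities of order $t^{2\beta-1}$. The AIPW variance with known arm means is then asymptotic to $\mathsf Q/\{4\beta(1-\beta)\mathbb ER_t\}$. Equating its iterated-logarithm radius to $w_t$ gives four times the bound in (ii).

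In Example 2.1 with $\beta=1/3$, every design covered by (ii) costs more than $28$ times the frontier. The ratio grows without bound as the load of B shrinks. Even with no structure and one contrast, where $\mathsf P=\mathsf Q$, it grows without bound as $\beta\downarrow0$.

## 5 Discussion

The two ledgers price different parts of an anytime guarantee. The acquisition ledger prices the iterated logarithm, which comes from learning the parameter. The propensity ledger prices the repeated check that new units still follow the forecast. At polynomial precision only the first cost survives to leading order, provided that the check is kept separate from the forecast and can intensify.

The coverage guarantee is finite-sample, but the efficiency statements are asymptotic and pointwise in the instance. The saving rests on a $\log\log T$ separation, and our unoptimized $t_0$ is far beyond practical horizons. The frontier concerns expected regret, and Theorem 4.4 shows that it generally fails under a pathwise budget. The validity proof uses a fixed array, so it does not cover outcomes that respond to past audits. We do not determine the exact constant when $H_T\ne o(L_T)$.

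## AI use statement

This paper was written by an AI system. It contains no experiments, and its proofs have not been machine-checked.

## A Notation, tuning, and proof map

Logarithms are natural, and $N_a(t)$ counts assignments to arm $a$. Asymptotic constants may depend on the instance and the fixed inputs. Appendix D proves Theorem 3.1, Appendix E proves Theorems 3.2 and 4.1, and Appendix F proves the lower bounds and corollaries.

**Choice of $\epsilon_t$.** Let $\bar\epsilon_t=\max\{\ell_t^{-1/10},\sup_{s\ge t}\omega_s^{-1/4}\}$, which decreases to zero. Set
$$\epsilon_t=\ell_t^{-1/10}\max_{s\le t}\ell_s^{1/10}\bar\epsilon_s .$$
Then $\epsilon_t\ge\bar\epsilon_t$, and $\epsilon_t\ell_t^{1/10}$ is nondecreasing. Also $\epsilon_t=\max\{\epsilon_{t-1}(\ell_{t-1}/\ell_t)^{1/10},\bar\epsilon_t\}\le\epsilon_{t-1}$. Splitting the maximum at a large fixed $s$ shows that $\epsilon_t\to0$.

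**Choice of $t_0$.** We have
$$g_t=(\epsilon_t\ell_t^{1/10})(t^{\beta_0}w_t)\,t^{1-\beta_0}\ell_t^{-1/10},$$
$$\ell_t\rho_t=\frac{\ell_t^{13/10}\,t^{2\beta_0-1}}{(\epsilon_t\ell_t^{1/10})^3(t^{\beta_0}w_t)^2},\qquad \frac{L_t}t=\frac{2\ell_t\,t^{2\beta_0-1}}{(t^{\beta_0}w_t)^2}.$$
Hence $g_t$ is eventually nondecreasing, and $g_t/\sqrt t$ grows at least polynomially. The sequences $\ell_t\rho_t$, $\rho_t$, and $L_t/t$ are eventually nonincreasing and decay polynomially.

Choose $t_0\ge16$ so that these monotonicities hold from $t_0$ on, so that for $t\ge t_0$
$$\epsilon_t\le\tfrac16,\qquad w_t\ell_t\le1,\qquad K\ell_t\rho_t\le1,\qquad \frac{4KL_t}{\epsilon_tt}+2Kf_t\le1, \tag{A.1}$$
and so that
$$2q\Big\{\sum_{t\ge t_0}e^{-g_t^2/(2t)}+\sum_{i\ge\lfloor1/\epsilon_{t_0}\rfloor}e^{-i/11}+\sum_{k:\,2^k\ge t_0}e^{-\ell_{2^k}/(11\epsilon_{2^k})}\Big\}\le\delta. \tag{A.2}$$
The last series converges because $\ell_{2^k}\sim\log k$ and $\epsilon_t\to0$.

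With the convention of Section 3 for $t<t_0$, the monotonicities hold for all $t$. In particular, $0\le\lambda_t\le L_t/t\le1$. For $t_0\le t\le T\le2t$, the definitions and (A.1) give
$$\begin{gathered}g_T\le2g_t,\qquad L_T\le2L_t,\qquad \ell_T\le\ell_t+1,\\ g_t^2\rho_t/t=1/\epsilon_t,\qquad 4/\rho_t\le g_t/\ell_t,\qquad w_tL_t\ge2\ell_t^2.\end{gathered} \tag{A.3}$$

## B Closest work and contribution boundary

The two ledgers, the welfare-priced design problem, and clock separation come from Anonymous (2026). There, separation preserves the base learner's trajectory. Here it makes the first false forecast independent of the audit draws. Ma et al. (2026) characterize the fixed-horizon tradeoff between regret and interval length in stationary Gaussian bandits, up to constants and confidence-level factors. Their $K$-armed rate has the form of $\sqrt{\mathsf Q}$, and they also use perturbations whose squares are controlled by the gaps. Sahu & Wells (2026) find a cost of refreshing information for current effects under smooth drift. Theorem 4.3 is an analogue for running averages over arbitrary arrays.

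Howard et al. (2021), Liang & Bojinov (2023), and Waudby-Smith et al. (2024) construct confidence sequences for running effects from inverse-propensity scores. Farrell (1964) and Duchi & Haque (2024) show that an iterated logarithm is necessary under i.i.d. sampling. Theorem 4.2 shares with the latter the idea of summing errors over scales. It gives the sharp constant, at almost every parameter, for adaptive designs with an expected-regret budget.

Several ingredients are borrowed. Controlling only the first false claim is the principle of fixed-sequence testing (Maurer et al., 1995). Proposing an answer and verifying it separately appears in Karnin (2016) and Rogers et al. (2020). Auer & Chiang (2016) raise an arm's sampling rate after evidence of nonstationarity. The estimator (3.5) uses predictable weighting in the spirit of Hadad et al. (2021). Lemma C.2 is a quantitative martingale form of a consequence of Strassen (1964).

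To our knowledge, the equality of the design-based and model-based anytime prices is new, as are its threshold and its failure under pathwise budgets.

## C Auxiliary martingale and tilting tools

**Lemma C.1 (Freedman, 1975; Hoeffding, 1963).** *Let $M_s$ be a real martingale with $M_0=0$ and increments bounded in absolute value by $B$. If its conditional variances through time $t$ sum to at most $v$, then*
$$\mathbb P\{\max_{s\le t}|M_s|\ge b\}\le2\exp\Big(-\frac{b^2}{2v+2Bb/3}\Big).$$
*The right side is at most $2e^{-x}$ when $b=\sqrt{2vx}+Bx$. Without the variance assumption, the probability is at most $2\exp\{-b^2/(2tB^2)\}$.*

Since $g_t/\sqrt t$ grows polynomially, every $\mathbb R^q$-valued martingale from zero with increments of norm at most one satisfies
$$\mathbb P\{2\max_{s\le t}\|M_s\|>g_t/\ell_t\}=O(t^{-2}). \tag{C.1}$$
In particular, $\|\tau_t-\bar\tau\|=o(w_t)$ almost surely at every instance.

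**Lemma C.2 (Iterated logarithm over all windows).** *Let $M_s$ be a real martingale from zero whose $s$-th increment is bounded by $2/\epsilon_s$ and has conditional variance at most $\lambda_s$. Almost surely, for all large $t$,*
$$\max_{0\le s\le t}|M_t-M_s|\le(1+\epsilon_t/2)\,w_tL_t .$$

*Proof.* Let $T=2^k$ be large and put $x=(1+\epsilon_T/2)\ell_T$. Since $\lambda_s\le1\le L_T/(2\ell_T)$, a greedy partition splits $[0,T]$ into at most $2\ell_T+1$ integer intervals, on each of which $L$ increases by at most $L_T/\ell_T$.

Apply Lemma C.1 to each pair of endpoints and to each interval. Outside an event of probability $O(\ell_T^2e^{-x})$, all endpoints $s<s'$ satisfy
$$|M_{s'}-M_s|\le\sqrt{2L_{s'}x}+2x/\epsilon_T,$$
and within each interval $M$ moves by at most $\sqrt{3L_T}+2x/\epsilon_T$ from its initial value. Because $e^{-x}\le(k\log2)^{-1}\exp(-\ell_T^{9/10}/2)$, the failure probability is $O(1/(k\log^2k))$. This is summable.

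For $s\le t$ with $t\in(T/2,T]$, round both times down to endpoints. This gives
$$|M_t-M_s|\le\sqrt{2L_tx}+2\sqrt{3L_T}+6x/\epsilon_T .$$
Divide by $w_tL_t=\sqrt{2\ell_tL_t}$. By (A.3), the three terms are at most $1+\epsilon_t/4+O(1/\ell_t)$, $O(\ell_t^{-1/2})$, and $O(\ell_t^{-9/10})$. Every remainder is $o(\epsilon_t)$. ∎

**Lemma C.3 (Tilts).** *The tilts of $\nu_a$, with densities proportional to $e^{\eta y}$, are smoothly parametrized by their means, which fill an open interval. If $\nu_a'$ is the tilt with mean $\mu_a+h$, then $\log(d\nu_a'/d\nu_a)$ is affine in $y$ with slope $O(h)$. Both Kullback–Leibler divergences between $\nu_a$ and $\nu'_a$ equal $(1+o(1))h^2/(2\sigma_a^2)$ as $h\to0$.*

*Proof.* The log moment generating function is smooth and strictly convex, with first two derivatives $\mu_a$ and $\sigma_a^2$ at zero. Hence $\eta=h/\sigma_a^2+O(h^2)$. A second-order expansion gives both divergences. ∎

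## D Proof of the audit theorem

Let $\mathcal G$ be generated by the whole array, all coins $E_t$, and all of the forecaster's randomness. By clock separation, every $m_t$ is $\mathcal G$-measurable. The random numbers used for audit draws are independent of $\mathcal G$. Define
$$S_t=t\tau_t,\qquad \widetilde S_{j,t}=\sum_{s\le t}2E_s\,c_j^\top y_s,\qquad Z_t=\widehat S_t-\widetilde S_t=\sum_{s\le t}\xi_s .$$
Given the array, $\widetilde S-S$ is a martingale with increments of norm at most one. Given $\mathcal G$, the process $Z$ is a martingale. Since $\|c_j\|_1\le1$, each coordinate of $\xi_s$ has absolute value and conditional variance at most $4/\pi_s$.

For $r\in[0,1]$, let $Z^r_t=\sum_{s\le t}\xi_s\mathbf 1\{z_{s-1}>r\}$. This is the noise accumulated while the disagreement exceeds level $r$.

**Lemma D.1 (Audit noise).** *For $t\ge t_0$ and $0<x\le t/g_t$,*
$$\mathbb P\{\max_{s\le t}\|Z_s\|\ge xg_t\mid\mathcal G\}\le2q\exp\Big(-\frac{x^2}{11\epsilon_t}\Big), \tag{D.1}$$
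$$\mathbb P\{\max_{s\le t}\|Z^r_s\|\ge xg_t\mid\mathcal G\}\le2q\exp\Big(-\frac{x^2\min\{(1-r)^{-4},\ell_t\}}{11\epsilon_t}\Big). \tag{D.2}$$

*Proof.* Take $\phi=1$ for (D.1) and $\phi=\min\{(1-r)^{-4},\ell_t\}$ for (D.2). Both $\rho_s$ and $\ell_s\rho_s$ are nonincreasing, so every contributing round $s\le t$ has $\pi_s\ge\phi\rho_t$. Apply Lemma C.1 to each coordinate with $B=4/(\phi\rho_t)$, $v=tB$, and $b=xg_t\le t$. Then $2v+2Bb/3\le11t/(\phi\rho_t)$, and (A.3) gives the stated exponent. ∎

**Lemma D.2 (Last excursion).** *Put $\Omega_t=\Gamma_t+2\max_{s\le t}\|\widetilde S_s-S_s\|$. For $t\ge t_0$ and $r\in[0,1]$,*
$$\|D_t\|\le rg_t+g_t/\ell_t+2\max_{s\le t}\|Z_s^r\|+\Omega_t. \tag{D.3}$$

*Proof.* Write $D_t=Z_t-B_t$, where $B_t=tm_t-\widetilde S_t$. Then $\|B_t-B_s\|\le\Omega_t$ for $s\le t$. Let $s$ be the last time in $[0,t]$ with $z_s\le r$. If $s=t$, there is nothing to prove. Otherwise,
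$$D_t=D_s+\xi_{s+1}+(Z^r_t-Z^r_{s+1})-(B_t-B_s).$$
Now use $\|D_s\|\le rg_s\le rg_t$ and $\|\xi_{s+1}\|\le4/\rho_t\le g_t/\ell_t$. ∎

*Proof of Theorem 3.1(a).* We exclude three events, whose probabilities are bounded by the three terms of (A.2).

First, by Hoeffding's inequality, we may assume $\|\widetilde S_t-S_t\|\le g_t$ for all $t\ge t_0$.

Second, in the era with $\lfloor1/\epsilon_t\rfloor=i$, let $T_i$ be the first time at which $\|m_t-\tau_t\|>(1+6\epsilon_t)w_t$, if there is one. This time is $\mathcal G$-measurable. Hence (D.1) with $x=1$ applies at $T_i$ and gives
$$\mathbb P\{T_i\text{ exists and }\|Z_{T_i}\|\ge g_{T_i}\}\le2qe^{-i/11}.$$
Exclude this event for every $i$. At $t=T_i$ we then have
$$\|D_t\|\ge\|tm_t-S_t\|-\|\widehat S_t-S_t\|>tw_t+6g_t-2g_t,$$
so an alarm is raised. No forecast interval is reported from $T_i$ to the end of that era. Every reported forecast interval therefore covers.

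Third, use (D.1) at each $T=2^k\ge t_0$ with $x=\sqrt{\ell_T}$, which is allowed by (A.1). We may assume $\max_{s\le T}\|Z_s\|\le\sqrt{\ell_T}\,g_T$ for all such $T$. For $t\ge t_0$, choose $T=2^k\in[t,2t)$. Then
$$\|\widehat S_t-S_t\|\le g_t+2g_t\sqrt{2\ell_t}\le4g_t\sqrt{\ell_t}\le tw_t\sqrt{\ell_t},$$
so the intervals reported after alarms also cover.

Finally, $1+6\epsilon_t\le2\le\sqrt{\ell_t}$, because $\ell_t\ge\epsilon_t^{-10}$. This gives the width bound. ∎

*Proof of Theorem 3.1(b).* By (3.3) and (C.1), almost surely $\Omega_t\le tw_t+g_t+g_t/\ell_t$ for all large $t$, and
$$\mathbb P\{\Omega_t>2g_t\ell_t^{-1/3}\}=O(1/\ell_t). \tag{D.4}$$

*Finitely many alarms.* Apply (D.2) with $r=1$ and $x=1/4$ at $T=2^k$. The bound $2q\exp\{-\ell_T/(176\epsilon_T)\}$ is summable in $k$. By (A.3), almost surely $\max_{s\le t}\|Z^1_s\|\le g_t/2$ for all large $t$. Then (D.3) gives
$$\|D_t\|\le tw_t+3g_t+2g_t/\ell_t<tw_t+4g_t .$$
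There are thus finitely many alarms. Since eras are finite, the forecast intervals are reported at all large times. They eventually cover, because $\|m_t-\tau_t\|\le\Gamma_t/t\le(1+\epsilon_t)w_t$. This proves (2.2).

*Expected audit rate.* By (3.2),
$$\frac{\mathbb E\pi_{t+1}}{\rho_{t+1}}\le16+\int_{16}^{\ell_{t+1}}\mathbb P\{z_t>1-\phi^{-1/4}\}\,d\phi .$$
Put $x=\phi^{-1/4}$ and $r=1-2x$. For large $t$, uniformly over the range of integration,
$$1/\ell_t\le x/4,\qquad 2\ell_t^{-1/3}\le x/2,\qquad (1-r)^{-4}=\phi/16\le\ell_t .$$
If $z_t>1-x$ and the event in (D.4) does not occur, then (D.3) forces $\max_{s\le t}\|Z^r_s\|\ge xg_t/8$. By (D.2), the integrand is therefore at most
$$2q\exp(-\sqrt\phi/11264)+O(1/\ell_t).$$
Its integral is bounded in $t$. Hence $\mathbb E\pi_t=O(\rho_t)$, and the expected number of audits is $O(\sum_{t\le T}\rho_t)=O(\epsilon_T^{-3}H_T)$. ∎

## E Proofs for the forecast and attainability

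*Proof of Theorem 3.2.*

**Step 1: deterministic bounds.** The identity model is always plausible. In that model $n=(1,\dots,1)$ is feasible, since $\widehat\sigma_{t,a}^2\le1$. The objective in (3.4) is coercive, so a minimizer exists, and $\sum_an_{t,a}\le2K/\epsilon_t$. By (A.1), the probabilities $2p_t(a)$ sum to at most one. The weights satisfy
$$X_t^\top u_{j,t}=X_t^\top c_j,\qquad \sum_a\frac{u_{j,t}(a)^2\,\widehat\sigma^2_{t,a}}{n_{t,a}}\le1. \tag{E.1}$$
Since $n_{t,a}\ge\epsilon_t$ and $\widehat\sigma_{t,a}^2\ge\epsilon_t$, it follows that $|u_{j,t}(a)|/n_{t,a}\le1/\epsilon_t$. Cauchy–Schwarz gives $\|u_{j,t}\|_1\le\sqrt{2K}/\epsilon_t$.

**Step 2: accurate inputs.** Choose $t_1\ge t_0$ so that $\epsilon_{t_1}$ is smaller than every positive gap and smaller than the distance from $\mu$ to the column space of every incorrect model. Let $G_t$ be empty for $t<t_1$. For $t\ge t_1$, let it be the event that
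$$|\widehat\mu_{t,a}-\mu_a|\le\epsilon_t/2\quad\text{and}\quad|\widehat s^2_{t,a}-\sigma_a^2|\le\epsilon_t/2\quad\text{for all }a .$$
On $G_t$, the arm $\widehat a_t$ is optimal, and the plausible models are exactly the correct ones. Moreover,
$$\sigma_a^2+(\widehat\mu_{t,a}-\mu_a)^2\le\widehat\sigma_{t,a}^2\le\sigma_a^2+2\epsilon_t,\qquad \Delta_a\le\widehat\Delta_{t,a}+\epsilon_t\le\Delta_a+2\epsilon_t. \tag{E.2}$$

Each arm is probed in round $s$ with conditional probability at least $f_s$, and $\sum_{s<t}f_s\sim\ell_t^2\log t$. By the Chernoff bound, each arm has at least $\frac13\ell_t^2\log t$ probes before time $t$, except with probability $O(t^{-2})$.

The successive probed outcomes of an arm are i.i.d., because each probe decision is independent of the current row. Apply Hoeffding's inequality to their first two moments at accuracy $\epsilon_t/6$, and take a union bound over the number of probes. The failure probability is at most $4Kt\exp(-\epsilon_t^2\ell_t^2\log t/54)$. Since $\epsilon_t\ell_t\to\infty$,
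$$\mathbb P_\nu(G_t^c)=O(t^{-2}). \tag{E.3}$$

**Step 3: martingale decomposition.** Put $W_0=0$ and $W_t=L_t(m_t-\bar\tau)=\sum_{s\le t}d_s$, where
$$d_{j,s}=\lambda_s(u_{j,s}^\top\widehat\mu_s-\bar\tau_j)+\chi_{j,s},\qquad \chi_{j,s}=\lambda_s\sum_au_{j,s}(a)\frac{J_s(a)}{p_s(a)}\big(y_s(a)-\widehat\mu_{s,a}\big).$$
At most one arm is probed in a round, and $\lambda_s/p_s(a)\le1/n_{s,a}$. Step 1 therefore gives $|\chi_{j,s}|\le1/\epsilon_s$ and $\|d_s\|=O(1/\epsilon_s)$.

The event $G_s$ is determined before round $s$. On it the model $X_s$ is correct, so (E.1) gives $u_{j,s}^\top\mu=\bar\tau_j$. Thus $d_{j,s}$ equals $\chi_{j,s}$ minus its conditional mean given the past. By (E.1) and (E.2), its conditional variance is at most
$$\lambda_s\sum_a\frac{u_{j,s}(a)^2\{\sigma_a^2+(\widehat\mu_{s,a}-\mu_a)^2\}}{n_{s,a}}\le\lambda_s .$$
Each coordinate of $W_t'=\sum_{s\le t}d_s\mathbf 1_{G_s}$ therefore satisfies the hypotheses of Lemma C.2. By (E.3), the remainder $\Xi=\sum_s\|d_s\|\mathbf 1_{G_s^c}$ has finite expectation.

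**Step 4: window errors.** For $1\le s\le t$ put $\gamma=sL_t/(tL_s)$, and for $s=0$ put $\gamma=0$. Since $L_t/t$ is nonincreasing, $\gamma\in[0,1]$. Also,
$$t(m_t-\bar\tau)-s(m_s-\bar\tau)=\frac t{L_t}\{(1-\gamma)(W_t-W_0)+\gamma(W_t-W_s)\}.$$
Consequently,
$$\Gamma_t\le\frac t{L_t}\max_{0\le s\le t}\|W'_t-W'_s\|+\frac t{L_t}\,\Xi+2\max_{s\le t}\|S_s-s\bar\tau\|. \tag{E.4}$$
By Lemma C.2, the first term is eventually at most $tw_t+g_t/2$. The other two are $o(g_t)$ almost surely, by (A.3) and (C.1). This proves the first part of (3.3).

For the second part, put $b=\epsilon_tw_tL_t\ell_t^{-1/3}/3$, so that $tb/L_t=g_t\ell_t^{-1/3}/3$. For large $t$, we have $\ell_t\le b\le\epsilon_tL_t$. Markov's inequality gives $\mathbb P(\Xi>b)=O(1/\ell_t)$. Lemma C.1 gives
$$\mathbb P\{2\max_{s\le t}\|W'_s\|>b\}\le2q\exp\Big(-\frac{b^2}{12L_t}\Big)\le2q\exp(-\ell_t^{2/15}/54)=O(1/\ell_t).$$
The last term of (E.4) is handled by (C.1).

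**Step 5: regret.** Fix $\iota>0$. Choose a correct model and a vector $n^\circ$ that is feasible in (2.4) with cost at most $\mathsf P(\nu)+\iota$. By (E.2), for large $t$ the vector $(1+\iota)n^\circ$ is feasible in (3.4) on $G_t$. On that event,
$$\sum_a\Delta_an_{t,a}\le\sum_a(\widehat\Delta_{t,a}+\epsilon_t)n_{t,a}\le(1+\iota)\sum_a(\Delta_a+2\epsilon_t)n^\circ_a .$$
Off $G_t$, the left side is at most $2K/\epsilon_t$. Using (E.3) and letting $\iota\downarrow0$, we obtain $\limsup_t\mathbb E_\nu\sum_a\Delta_an_{t,a}\le\mathsf P(\nu)$.

The probes thus cost at most $\{\mathsf P(\nu)+o(1)\}L_T+K\sum_{t\le T}f_t$ in expectation. Playing $\widehat a_t$ costs at most $\sum_t\mathbb P_\nu(G_t^c)<\infty$. Since $\sum_{t\le T}f_t=O(\ell_T^2\log T)$, the bound follows. ∎

*Proof of Theorem 4.1.* Combine Theorems 3.1 and 3.2. Each audit costs at most one. Since $w_t\ell_t\to0$, we have $\ell_T^2\log T=O(H_T)$. Finally, $\epsilon_T^{-3}\le\epsilon_T\omega_T=o(\omega_T)$. ∎

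## F Welfare–precision lower bounds

Likelihood ratios below refer to the observed history, including the procedure's randomness. Assignment kernels cancel in these ratios.

### F.1 The acquisition price

**Lemma F.1 (Finitely many weak directions).** *Fix an instance and a model $X$, and let $0<\kappa'<\mathsf P_X$. Let $\mathcal S$ be the set of suboptimal arms. There are $\iota\in(0,1/3)$ and a finite set $\mathcal V=-\mathcal V$ such that:*

1. *every $v\in\mathcal V$ satisfies $x_a^\top v=0$ for $a\notin\mathcal S$, and $\max_j|\psi_j^\top v|\ge1+3\iota$;*
2. *for every $n\in[0,\infty)^{\mathcal S}$ with $\sum_{a\in\mathcal S}\Delta_an_a\le\kappa'$, some $v\in\mathcal V$ satisfies*
$$\mathcal I_n(v):=\sum_{a\in\mathcal S}n_a(x_a^\top v)^2/\sigma_a^2\le1-3\iota .$$

*Proof.* Fix such an $n$. For $h>0$ and an integer $i\ge1$, let $n^{(i)}$ have coordinates $(1+h)n_a+h$ on $\mathcal S$ and $i$ elsewhere. For small $h$, its cost is below $\mathsf P_X$ for every $i$, so it is infeasible in (2.4).

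Choose a violated constraint $j$, and normalize $M_X(n^{(i)})^{-1}\psi_j$ to a vector $v_i$ with $\psi_j^\top v_i=1$. Then $v_i^\top M_X(n^{(i)})v_i<1$. The vectors $v_i$ are bounded, because $M_X(n^{(i)})\succeq M_X(n^{(1)})\succ0$. Any limit point $v$ satisfies
$$x_a^\top v=0\ \ (a\notin\mathcal S),\qquad \max_j|\psi_j^\top v|\ge1,\qquad (1+h)\mathcal I_n(v)\le1 .$$
Enlarging $v$ slightly gives $\max_j|\psi_j^\top v|>1$ and $\mathcal I_n(v)<1$.

The last inequality is open in $n$, and the admissible $n$ form a compact set. Finitely many such $v$ therefore suffice. Add their negatives. Continuity and compactness provide a uniform margin $\iota$. ∎

*Proof of Theorem 4.2.* Write $\mathbb P_\theta$ for $\mathbb P_{\nu^\theta}$. We will show that a cheaper design makes its first error at scale $k$ with average probability at least of order $1/k$. Since first errors at different scales are disjoint events, this is impossible.

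**Step 1: localization.** Suppose (4.2) fails on a set of positive measure. Remove the hyperplanes on which two distinct feature vectors have equal means. There are then positive rationals $p_0,\kappa$ and a set $\Theta_1$ of positive measure on which
$$p(\theta)>p_0,\qquad \mathsf P_X(\nu^\theta)>\kappa,\qquad \limsup_T\mathbb E_\theta R_T/L_T<p_0\kappa. \tag{F.1}$$
Take a density point $\theta_0\in\Theta_1$ and a number $\kappa'\in(\kappa,\mathsf P_X(\nu^{\theta_0}))$. Apply Lemma F.1 at $\theta_0$. Choose a ball $U$ around $\theta_0$, with closure in $\Theta$, on which $\mathcal S$ is constant and
$$\Delta_a(\theta_0)\le(\kappa'/\kappa)\Delta_a(\theta),\qquad \sigma_a^{-2}(\theta)\le(1+\iota)\sigma_a^{-2}(\theta_0)\qquad\text{for all }a. \tag{F.2}$$

**Step 2: scales.** Let $b=\max_{v\in\mathcal V,\,j}|\psi_j^\top v|$ and $r=\iota/(2b)$. Put $t_k=\min\{t:w_t\le r^k\}$ and $h_k=w_{t_k}$. Condition 2.1 gives $w_{t+1}/w_t\to1$, so $h_k\sim r^k$. The hypothesis of the theorem then gives $\ell_{t_k}\sim\log k$. Define
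$$e_k(\theta)=\max_j|\widehat\tau_{j,t_k}-\psi_j^\top\theta|/h_k .$$

Choose $k_0$ so large that $bh_k\le\iota h_{k-1}$ and $U+h_k\mathcal V\subset\Theta$ for all $k>k_0$, and so that
$$\Theta_2=\big\{\theta\in\Theta_1\cap U:\ \mathbb P_\theta\{e_i(\theta)\le1+\iota\text{ for all }i\ge k_0\}\ge p_0\big\}$$
has positive measure. The last requirement can be met because these sets increase to $\Theta_1\cap U$ as $k_0\to\infty$.

For each $\theta\in\Theta$, the events
$$F_k(\theta)=\{e_i(\theta)\le1+2\iota\text{ for }k_0\le i<k,\ \ e_k(\theta)>1+2\iota\},\qquad k>k_0,$$
are disjoint. With $\varphi_k(\theta)=\mathbb P_\theta(F_k(\theta))$, we therefore have $\sum_k\varphi_k(\theta)\le1$.

**Step 3: change of measure.** Fix $\theta\in\Theta_2$. For $v\in\mathcal V$, the log likelihood ratio of $\theta+h_kv$ to $\theta$ through time $t_k$ is
$$\Lambda_{k,v}=Y_{k,v}-\sum_{a\in\mathcal S}N_a(t_k)\,\mathrm{KL}(\nu_a^\theta,\nu_a^{\theta+h_kv}),$$
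where $Y_{k,v}$ is a sum of $\mathbb P_\theta$-martingale differences. Optimal arms contribute nothing, since their laws do not change. By Lemma C.3 and (F.1),
$$\mathbb E_\theta Y_{k,v}^2=O(h_k^2\,\mathbb E_\theta R_{t_k})=O(\ell_{t_k}).$$

Let $\mathcal E_k$ be the event that all of the following hold:

- $e_i(\theta)\le1+\iota$ for $k_0\le i<k$;
- $R_{t_k}\le\kappa L_{t_k}$, with gaps computed at $\theta$;
- $|Y_{k,v}|\le\iota\ell_{t_k}$ for every $v\in\mathcal V$.

By Markov's inequality and (F.1), $\limsup_k\mathbb P_\theta\{R_{t_k}>\kappa L_{t_k}\}<p_0$. Chebyshev's inequality handles the third requirement. Hence $\liminf_k\mathbb P_\theta(\mathcal E_k)>0$.

On $\mathcal E_k$, the vector $n_a=N_a(t_k)/L_{t_k}$, $a\in\mathcal S$, has cost at most $\kappa'$ at $\theta_0$, by (F.2). Let $v$ be the direction supplied by Lemma F.1. Since $h_k^2L_{t_k}/2=\ell_{t_k}$, for both signs and all large $k$,
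$$\Lambda_{k,\pm v}\ge-\iota\ell_{t_k}-(1+o(1))(1+\iota)(1-3\iota)\ell_{t_k}\ge-\log k .$$
The $o(1)$ is deterministic, because $\mathcal V$ is finite.

By the triangle inequality, one of the two signs has $e_k(\theta\pm h_kv)\ge1+3\iota$. For both signs and $k_0\le i<k$,
$$e_i(\theta\pm h_kv)\le1+\iota+bh_k/h_i\le1+2\iota .$$
Thus
$$\mathcal E_k\subset\bigcup_{v\in\mathcal V}\big(F_k(\theta+h_kv)\cap\{\Lambda_{k,v}\ge-\log k\}\big).$$
Changing measure gives $\mathbb P_\theta(\mathcal E_k)\le k\sum_v\varphi_k(\theta+h_kv)$ for all large $k$. It follows that $\sum_k\sum_v\varphi_k(\theta+h_kv)=\infty$ for every $\theta\in\Theta_2$.

**Step 4: integration.** Tonelli's theorem and translation invariance give
$$\int_{\Theta_2}\sum_k\sum_{v\in\mathcal V}\varphi_k(\theta+h_kv)\,d\theta\le|\mathcal V|\int_\Theta\sum_k\varphi_k(\theta)\,d\theta\le|\mathcal V|\operatorname{Leb}(\Theta)<\infty .$$
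This contradicts Step 3. ∎

### F.2 The propensity price

Both remaining theorems are trivial if $\mathsf Q=\mathsf Q(\nu)=0$. Otherwise fix $j$ attaining the maximum in (2.5). *Perturbing round $s$ by $x_s$* means tilting each arm in that round to have mean
$$\mu_a+x_s\operatorname{sign}(c_{ja})\,\sigma_a\sqrt{\Delta_a}.$$
This raises the expected contrast in that round by $x_s\sqrt{\mathsf Q}$. By Lemma C.3, observing arm $a$ contributes at most $(1+o(1))x_s^2\Delta_a/2$ to either divergence.

Averaging (2.1) over arrays shows that coverage holds under every perturbed law. Under such a law, $\tau_{j,t}$ has standard deviation $O(t^{-1/2})=o(w_t)$. Throughout, $R_t$ uses the gaps of $\nu$.

*Proof of Theorem 4.3.* Let $t=2^k$, and let $\mathbb P'$ perturb every round in $(t/2,t]$ by $x=5w_t/\sqrt{\mathsf Q}$. The mean of $\tau_{j,t}$ becomes $\bar\tau_j+\frac52w_t$.

The event $\{\sup C_{j,t}\le\bar\tau_j+\frac94w_t\}$ has probability $1-o(1)$ under $\mathbb P_\nu$, by (2.2). It has probability at most $\delta+o(1)$ under $\mathbb P'$, by validity. Data processing and the chain rule for relative entropy give
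$$\log(1/\delta)-o(1)\le(1+o(1))\frac{25w_t^2}{2\mathsf Q}\,\mathbb E_\nu(R_t-R_{t/2}).$$
For large $t$, Condition 2.1 gives $H_{2t}-H_t\le w_{2t}^{-2}\le2w_t^{-2}$. Summing over dyadic times and using $H_T\to\infty$, we obtain
$$\mathbb E_\nu R_{2^k}\ge(1-o(1))\frac{\mathsf Q\log(1/\delta)}{25}H_{2^{k+1}}.$$
Monotonicity extends the bound to every $T\in[2^k,2^{k+1}]$. ∎

*Proof of Theorem 4.4.* Put $\gamma=0$ in case (i) and $\gamma=1-2\beta$ in case (ii). Suppose, for a contradiction, that $4\kappa(1-\gamma^2)<\mathsf Q$. Choose $\iota\in(0,1/2)$ so small that
$$b:=\frac{4(1+\iota)^2(1+\gamma)^2}{(1-\iota)^2\,\mathsf Q}\Big(\kappa\frac{1-\gamma}{1+\gamma}+3\iota\Big)<1 .$$

Let $\zeta$ be the first time $t\ge t_*$ at which one of the following occurs:

- $\sup C_{j,t}>\bar\tau_j+(2+\iota)w_t$;
- $R_t>(\kappa+\iota)L_t$;
- in case (ii) only, $R_t<(\kappa-\iota)L_t$.

This is a stopping time for the observed history. By the hypotheses, we can fix $t_*$ so that $\mathbb P_\nu(\zeta<\infty)\le(1-\delta)/2$.

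Put $t_k=\lceil1/\iota\rceil^k$. Let $\mathbb P_k$ perturb each round $s\in(t_{k-1},t_k]$ by
$$x_s=\frac{2(1+\iota)(1+\gamma)\,w_{t_k}}{(1-\iota)\sqrt{\mathsf Q}}\Big(\frac s{t_k}\Big)^\gamma .$$
Since $t_k^{-1}\sum_{t_{k-1}<s\le t_k}(s/t_k)^\gamma\ge(1-\iota)/(1+\gamma)$, the mean of $\tau_{j,t_k}$ rises by at least $(2+2\iota)w_{t_k}$. Validity gives $\mathbb P_k(\zeta>t_k)\le\delta+o(1)$. The laws $\mathbb P_k$ and $\mathbb P_\nu$ agree through time $t_{k-1}$, so
$$\mathbb P_k(t_{k-1}<\zeta\le t_k)\ge(1-\delta)/2-o(1). \tag{F.3}$$

We claim that, for large $k$ and on every path,
$$\sum_{t_{k-1}<s\le\zeta\wedge t_k}(s/t_k)^{2\gamma}\Delta_{I_s}\le\Big(\kappa\frac{1-\gamma}{1+\gamma}+3\iota\Big)L_{t_k}. \tag{F.4}$$
The sum is empty if $\zeta\le t_{k-1}$. Otherwise, in case (i), it is at most $(\kappa+\iota)L_{t_k}+1$. In case (ii), $|R_s-\kappa L_s|\le\iota L_{t_k}+O(1)$ for $t_{k-1}\le s\le\zeta\wedge t_k$. The weights are increasing and at most one, so summation by parts bounds the sum by
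$$\kappa\sum_{s\le t_k}(s/t_k)^{2\gamma}(L_s-L_{s-1})+2\iota L_{t_k}+O(1).$$
Since $L_{\lfloor ut\rfloor}/L_t\to u^{1-\gamma}$, the displayed sum divided by $L_{t_k}$ tends to $\int_0^1u^{2\gamma}\,d(u^{1-\gamma})=(1-\gamma)/(1+\gamma)$. This proves (F.4).

Let $\Lambda_k$ be the log likelihood ratio of $\mathbb P_k$ to $\mathbb P_\nu$ at time $\zeta\wedge t_k$. By (F.4) and Lemma C.3, its compensator under $\mathbb P_k$ is at most $(b+o(1))\ell_{t_k}$, and its martingale part has variance $O(\ell_{t_k})$. Since $\ell_{t_k}\sim\log k$ and $b<1$, we have $\mathbb P_k(\Lambda_k\le\log k)\to1$. Changing measure in (F.3) gives
$$\mathbb P_\nu(t_{k-1}<\zeta\le t_k)\ge\frac{(1-\delta)/2-o(1)}k .$$
These events are disjoint, but the lower bounds are not summable. This is a contradiction. ∎

### F.3 The frontier and its threshold

*Proof of Corollary 4.1.* For the upper bound, take $\omega_T=L_T/H_T$ in Theorem 4.1.

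For the lower bound, $H_t\le L_t/2$ for large $t$, and hence
$$\log H_t-\log H_{t-1}\ge\frac{H_t-H_{t-1}}{H_t}=\frac{L_t}{2t\ell_tH_t}\ge\frac1{t\ell_t}.$$
It follows that $\log L_T\ge\log H_T\ge(\log T)/(2\ell_T)$ for large $T$. Condition 2.1 gives $\log(1/w_T)=O(\log T)$. Together these imply $\log\log(1/w_T)\sim\ell_T$.

Apply Theorem 4.2 to the interval midpoints. Wherever $w$ is attained, $p(\theta)=1$, because $\|\tau_t-\bar\tau\|=o(w_t)$ almost surely. Finally, $\mathsf P_X\ge\mathsf P$ throughout the tilted family. ∎

*Proof of Corollary 4.2.* Condition 2.1 holds with $\beta_0=1/4$, and $\ell_T^2\log T=o(L_T)$. Run the forecaster, play $\widehat a_t$ in place of every audit, and report $m_{j,t}\pm(1+\epsilon_t)w_t$. Theorem 3.2 gives the first claim.

An integral comparison, the substitution $u=\log t$, and l'Hôpital's rule give
$$H_T\sim\int_e^{\log T}\exp\{2u/(\log u)^b\}\,du\sim\frac{\ell_T^{\,b}}{2w_T^2}=\frac{\ell_T^{\,b-1}}4\,L_T .$$
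Corollary 4.1 gives the claim for $b<1$, and Theorem 4.3 gives the claim for $b>1$. ∎
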